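# A Direct Proof of Strong Stationarity for Time Discretized Dynamic Contact Problems

Claude

*Autonomous unpublished manuscript*

We give a short proof of the strong stationarity conditions of Müller and Schiela for the distributed control of time discretized, frictionless, viscoelastic contact problems. The assumptions are theirs: the cost functional is Fréchet differentiable, the controls are unconstrained, and the admissible set is polyhedric at the minimizer. The proof uses the Lipschitz continuity of the solution operator, but no derivative of it. We also verify polyhedricity directly whenever the contact normal is Lipschitz continuous.

**AMS MSC 2020:** 49J40, 49K20, 74M15

**Keywords:** dynamic contact, optimal control, strong stationarity, polyhedricity

## 1 Introduction

This note deals with necessary optimality conditions for the control of a linearly viscoelastic body that may hit a rigid obstacle. Contact is frictionless and modeled by the Signorini condition, and time is discretized by a variant of the contact implicit Newmark scheme of Kane et al. [9]. The state thus solves a finite sequence of elliptic variational inequalities and depends on the control in a nonsmooth way.

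For a single elliptic inequality, the theory goes back to Mignot [13]. He showed that the solution operator is directionally differentiable if the admissible set is polyhedric, see also [7], and he used the derivative to obtain what is now called strong stationarity. The static Signorini problem was treated by Betz [1].

Müller and Schiela extended these results to the time-stepping problem. Their main result is [14, Thm. 4.24]. Its proof applies Mignot's differentiability theorem in each time step, joins the steps by the chain rule for Hadamard derivatives, and applies a multiplier theorem from [17] to the linearized problem. The polyhedricity assumption is verified separately, by a calculus for preimages of polyhedric sets and a theorem on vector lattices from [18].

The shortest derivation of such conditions known to us is Wachsmuth's version of Mignot's argument in [19, Thm. 6.1], cf. [18, Thm. 5.3], which is formulated for elliptic problems. It avoids the multiplier theorem by inserting two families of directions into the derivative. It still needs the differentiability theorem and the variational inequality that characterizes the derivative. The extensions in [4, Sec. 6.1] and [3] also start from directional derivatives.

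Our aim is to prove [14, Thm. 4.24], under the same assumptions, without any of this sensitivity analysis. If we move only the state, or only the contact force, in a suitable direction, then the state problem is solved exactly along a line segment. Controls generally cannot produce these variations, but they approximate them, and Lipschitz continuity bounds the error. This gives the single inequality (3.4), from which all optimality conditions follow by substitution. The argument is about as long as the part of the proof in [19] that comes after differentiability has been established.

Several ingredients are borrowed. The construction of the adjoint state by density and the separate treatment of the two sign conditions follow [13, 19]. Separate variations of complementary variables are familiar from [15, 17], and critical radial directions also serve as test directions in [3]. The error term in (3.4) is an exact penalty in the spirit of [6, Prop. 2.4.3]. Our polyhedricity proof adapts the classical truncation argument of [13, 7], cf. [2, Thm. 3.58], to vector fields. The contribution here is to carry out the optimality argument on the state problem itself, so that no linearized problem is needed.

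**Structure.** *Section 2* states the control problem. *Section 3* solves the state problem, verifies polyhedricity for Lipschitz contact normals, and proves the optimality conditions. *Section 4* closes with the limitations of the approach.

**Notation and Preliminaries.** Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $\mathbf L^2=L^2(\Omega,\mathbb R^n)$ and $\mathbf H^1=H^1(\Omega,\mathbb R^n)$. We write $z^+=\max(z,0)$ and $z^-=(-z)^+$. Hilbert spaces are real and are identified with their biduals. Dual pairings, polar cones and annihilators are denoted by $\langle\cdot,\cdot\rangle$, $(\cdot)^\circ$ and $(\cdot)^\perp$.

For a closed, convex subset $C$ of a Hilbert space $X$ and $y\in C$, the radial, tangent and normal cones are

$$
R_C(y)=\bigcup_{s>0}s(C-y),\qquad T_C(y)=\operatorname{cl}R_C(y),
$$

$$
N_C(y)=T_C(y)^\circ=\{\lambda\in X^*:\langle\lambda,z-y\rangle\le0\ \ \forall z\in C\}.
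$$

All three are convex cones, and $N_C(y)^\circ=T_C(y)$ by the bipolar theorem. We have $v\in R_C(y)$ if and only if $y+tv\in C$ for all small $t>0$. The set $C$ is *polyhedric* w.r.t. $(y,\lambda)\in C\times X^*$ if $R_C(y)\cap\{\lambda\}^\perp$ is dense in $T_C(y)\cap\{\lambda\}^\perp$.

Besides elementary functional analysis, we use three standard facts.

**(F1)** Let $C\subset X$ be nonempty, closed and convex, and let $D\colon X\to X^*$ be linear, bounded and coercive. For each $l\in X^*$ there is exactly one $y\in C$ with $l-Dy\in N_C(y)$, and $l\mapsto y$ is Lipschitz continuous [10, Thm. 2.1].

**(F2)** Every $z\in H^1(\Omega)$ has a quasi-continuous representative on $\bar\Omega$. It is unique up to sets of capacity zero and agrees a.e. on $\Gamma$ with the trace. Sums, positive parts and products with Lipschitz functions can be computed pointwise quasi everywhere (q.e.), and convergent sequences in $H^1(\Omega)$ have q.e. convergent subsequences, see [8, Ch. 4] and [5]. We always use these representatives.

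**(F3)** The map $z\mapsto z^+$ is continuous on $H^1(\Omega)$ [11], and so is multiplication by a Lipschitz function. A Lipschitz function on a subset of $\mathbb R^n$ has a Lipschitz extension to $\mathbb R^n$ [12].

## 2 The Semi-Discretized Contact Problem

We use the setting of [14, Sec. 4] and drop the index $\tau$ from its spaces and operators. The body is clamped on $\Gamma_D\subset\Gamma$ and may touch the obstacle on a disjoint part $\Gamma_C\subset\Gamma$. The contact normal is a field of unit vectors $\nu_\Phi\colon\Gamma_C\to\mathbb R^n$, and the initial gap is a function $\psi\colon\Gamma_C\to[0,\infty)$. We set

$$
H=\{y\in\mathbf H^1:y=0\text{ a.e. on }\Gamma_D\},\qquad
\bar K=\{y\in H:y\cdot\nu_\Phi\le\psi\text{ q.e. on }\Gamma_C\}.
$$

The set $\bar K$ is convex, contains $0$, and is closed by (F2). For $N$ time steps of length $\tau>0$, the states, controls and admissible states are

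$$
Y=H^N,\qquad U=(\mathbf L^2)^N,\qquad K=\bar K^N .
$$

Elasticity and viscosity are described by bounded, coercive bilinear forms $a,b$ on $H$. The initial values and external forces are collected in a fixed $f\in Y^*$. For $y\in Y$ we therefore put $y_0=V_0=0$ and define the velocities by $V_k=\frac2\tau(y_k-y_{k-1})-V_{k-1}$. The bounded linear operators $A\colon Y\to Y^*$ and $B\colon U\to Y^*$ are given by

$$
\begin{aligned}
\langle Ay,p\rangle&=\sum_{k=1}^N\Big[(y_k-y_{k-1}-\tau V_{k-1},p_k)_{\mathbf L^2}+\frac{\tau^2}{4}a(y_k+y_{k-1},p_k)+\frac\tau2 b(y_k-y_{k-1},p_k)\Big],\\
\langle Bu,p\rangle&=\frac{\tau^2}{2}\sum_{k=1}^N(u_k,p_k)_{\mathbf L^2}.
\end{aligned}
$$

For a cost functional $J\colon Y\times U\to\mathbb R$, the optimal control problem is

$$
\min\ J(y,u)\quad\text{s.t.}\quad (y,u)\in K\times U,\qquad Bu+f-Ay\in N_K(y). \tag{2.1}
$$

Only two properties of the operators will matter. First, $V_{k-1}$ depends only on $y_1,\dots,y_{k-1}$, so $A$ is block triangular:

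$$
(Ay)_k=Dy_k+\sum_{j<k}A_{kj}y_j,\qquad
\langle Dz,\cdot\rangle=(z,\cdot)_{\mathbf L^2}+\frac{\tau^2}{4}a(z,\cdot)+\frac\tau2 b(z,\cdot). \tag{2.2}
$$

Here $A_{kj},D\colon H\to H^*$ are linear and bounded, and $D$ is coercive. Second, if $\langle Bu,p\rangle=0$ for all $u\in U$, then the choice $u=p$ gives $p=0$. Hence $B^*$ is injective and $\operatorname{im}(B)$ is dense in $Y^*$.

## 3 Optimal Control of the Semi-Discretized Problem

The proof of the main result, Theorem 3.5, uses only Lemmas 3.1 and 3.2. Section 3.2 is independent of it and serves to verify its assumption.

### 3.1 Solutions of the State Problem

**Lemma 3.1 (Solution Operator).** *For every $w\in Y^*$ there is exactly one $y=S(w)\in K$ with $w-Ay\in N_K(y)$. The map $S\colon Y^*\to Y$ is Lipschitz continuous.*

*Proof.* Let $s\colon H^*\to\bar K$ be the solution operator from (F1) for $D$ and $\bar K$. Since $N_K(y)=\prod_kN_{\bar K}(y_k)$, by (2.2) the problem is equivalent to

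$$
y_k=s\Big(w_k-\sum_{j<k}A_{kj}y_j\Big),\qquad k=1,\dots,N.
$$

By induction, each $y_k$ is uniquely determined and is a Lipschitz function of $w$. $\square$

Along certain line segments, $S$ is known explicitly.

**Lemma 3.2 (Exact Variations).** *Let $\bar w\in Y^*$, $\bar y=S(\bar w)$ and $\bar\lambda=\bar w-A\bar y$. Let $(v,\eta)\in Y\times Y^*$ be of one of the following types:*

*(a) $v=0$ and $\eta\in N_K(\bar y)\cup\{-\bar\lambda\}$,*

*(b) $v\in R_K(\bar y)\cap\{\bar\lambda\}^\perp$ and $\eta=0$.*

*Then $S\big(\bar w+t(Av+\eta)\big)=\bar y+tv$ for all small $t>0$.*

*Proof.* We have to show that $\bar y+tv\in K$ and $\bar\lambda+t\eta\in N_K(\bar y+tv)$. In case (a), this holds for $t\le1$, because $N_K(\bar y)$ is a convex cone containing $\bar\lambda$. In case (b), we have $\bar y+tv\in K$ for small $t$, and $\langle\bar\lambda,z-\bar y-tv\rangle=\langle\bar\lambda,z-\bar y\rangle\le0$ for all $z\in K$. $\square$

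### 3.2 Polyhedricity of the Admissible Set

**Proposition 3.3 (Polyhedricity).** *Let $\nu_\Phi$ be Lipschitz continuous on $\Gamma_C$. Then $\bar K$ is polyhedric w.r.t. every $(y,\lambda)$ with $y\in\bar K$ and $\lambda\in N_{\bar K}(y)$.*

*Proof.* Let $\nu$ be any Lipschitz extension of $\nu_\Phi$ to $\mathbb R^n$. By (F2) and (F3),

$$
Qv=(v\cdot\nu)^+\,\nu
$$

defines a continuous map $Q\colon H\to H$. As $|\nu|=1$ on $\Gamma_C$, we have $Qv\cdot\nu=(v\cdot\nu)^+$ q.e. on $\Gamma_C$.

Write $R=R_{\bar K}(y)$. For every $v\in H$, the fields $-Qv$ and $v-Qv$ have nonpositive normal component q.e. on $\Gamma_C$, so both belong to $R$.

If $v\in R$, then $t\,v\cdot\nu\le\psi-y\cdot\nu$ q.e. on $\Gamma_C$ for some $t>0$. The right hand side is nonnegative, so the inequality also holds for $(v\cdot\nu)^+$ in place of $v\cdot\nu$. Thus $Qv\in R$ as well. Since $\lambda\le0$ on $R$ and $\pm Qv\in R$, we obtain $\langle\lambda,Qv\rangle=0$ for all $v\in R$. By continuity, the same is true for all $v\in T_{\bar K}(y)$.

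Now let $v\in T_{\bar K}(y)\cap\{\lambda\}^\perp$ and choose $v_j\in R$ with $v_j\to v$. Then

$$
z_j=Qv_j+(v-Qv)
$$

is a sum of two elements of $R\cap\{\lambda\}^\perp$, and $z_j\to v$. $\square$

**Remark 3.4.** Only normal functionals $\lambda$ are needed below. The others are covered by a known general argument, cf. [18]. If $-\lambda$ is normal, the annihilator is unchanged. If neither $\lambda$ nor $-\lambda$ is normal, there are $e_\pm\in R$ with $\langle\lambda,e_\pm\rangle=\pm1$, and one takes $z_j=v_j+\langle\lambda,v_j\rangle^-e_++\langle\lambda,v_j\rangle^+e_-$.

We thus recover [14, Cor. 4.15], where $\nu_\Phi$ is assumed to have a $W^{1,\infty}$ extension of unit length on all of $\Omega$. That assumption implies ours, but not conversely. For the outer normal of the unit ball with $\Gamma_C=\Gamma$, such an extension would be a retraction of the ball onto the sphere.

### 3.3 First Order Optimality Conditions

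The following is [14, Thm. 4.24], with uniqueness of the multipliers added.

**Theorem 3.5 (Strong Stationarity).** *Let $J$ be Fréchet differentiable and let $\bar x=(\bar y,\bar u)$ be a local minimizer of (2.1). Set*

$$
\bar\lambda=B\bar u+f-A\bar y,\qquad \mathcal K=T_K(\bar y)\cap\{\bar\lambda\}^\perp .
$$

*If $\bar K$ is polyhedric w.r.t. $(\bar y_k,\bar\lambda_k)$ for $k=1,\dots,N$, then there are unique $p\in Y$ and $\mu\in Y^*$ with*

$$
\partial_yJ(\bar x)+\mu-A^*p=0,\qquad \partial_uJ(\bar x)+B^*p=0, \tag{3.1}
$$

$$
p\in\mathcal K,\qquad \mu\in\mathcal K^\circ. \tag{3.2}
$$

*Proof.* Write $J_y=\partial_yJ(\bar x)$, $J_u=\partial_uJ(\bar x)$ and $\bar w=B\bar u+f$. Let $L$ be a Lipschitz constant of $S$ and put $M=L\|J_y\|$.

*Step 1: The basic inequality.* Let $(v,\eta)$ be of type (a) or (b) and let $h\in U$. The control $\bar u+th$ has the state $y_t=S(\bar w+tBh)$. By Lemma 3.2, for small $t>0$,

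$$
\|y_t-\bar y-tv\|\le Lt\,\|Bh-Av-\eta\|. \tag{3.3}
$$

In particular, $\|y_t-\bar y\|=O(t)$. Local optimality and Fréchet differentiability give

$$
0\le J(y_t,\bar u+th)-J(\bar x)=\langle J_y,y_t-\bar y\rangle+t\langle J_u,h\rangle+o(t).
$$

We insert (3.3), divide by $t$ and let $t\searrow0$ to obtain

$$
0\le\langle J_y,v\rangle+\langle J_u,h\rangle+M\,\|Bh-Av-\eta\|\qquad\forall h\in U. \tag{3.4}
$$

*Step 2: The multipliers.* Taking $(v,\eta)=(0,0)$ and $\pm h$ in (3.4) yields $|\langle J_u,h\rangle|\le M\|Bh\|$. Hence $Bh\mapsto-\langle J_u,h\rangle$ is a well defined, bounded linear functional on the dense subspace $\operatorname{im}(B)$ of $Y^*$. It extends to an element $p\in Y^{**}=Y$, which satisfies $J_u+B^*p=0$. With $\mu=A^*p-J_y$ we have (3.1). Since $B^*$ is injective, (3.1) determines $p$ and $\mu$ uniquely.

Now fix $(v,\eta)$ of type (a) or (b), and choose $h_j\in U$ with $Bh_j\to Av+\eta$. In (3.4), the last term tends to zero and $\langle J_u,h_j\rangle=-\langle Bh_j,p\rangle\to-\langle Av+\eta,p\rangle$. The limit inequality reads

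$$
\langle\mu,v\rangle+\langle\eta,p\rangle\le0. \tag{3.5}
$$

*Step 3: The condition on $p$.* We use type (a) in (3.5). The choices $\eta\in N_K(\bar y)$ give $p\in N_K(\bar y)^\circ=T_K(\bar y)$. The choices $\eta=\pm\bar\lambda$ give $\langle\bar\lambda,p\rangle=0$. Thus $p\in\mathcal K$.

*Step 4: The condition on $\mu$.* Type (b) in (3.5) shows that $\mu\le0$ on $R_K(\bar y)\cap\{\bar\lambda\}^\perp$. It remains to see that this set is dense in $\mathcal K$.

Let $v\in\mathcal K$. Then $v_k\in T_{\bar K}(\bar y_k)$ for all $k$. The numbers $\langle\bar\lambda_k,v_k\rangle$ are nonpositive and sum to zero, so they all vanish. By polyhedricity, each $v_k$ is a limit of elements of $R_{\bar K}(\bar y_k)\cap\{\bar\lambda_k\}^\perp$. Any $N$-tuple of such elements lies in $R_K(\bar y)\cap\{\bar\lambda\}^\perp$, which proves the density. Thus $\mu\in\mathcal K^\circ$. $\square$

Proposition 3.3 removes the polyhedricity assumption.

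**Corollary 3.6 (One Body Contact).** *If $\nu_\Phi$ is Lipschitz continuous on $\Gamma_C$ and $J$ is Fréchet differentiable, then every local minimizer of (2.1) has unique multipliers satisfying (3.1)–(3.2).*

### 3.4 Discussion of the Optimality Conditions

**Adjoint Stepping Scheme.** The argument in Step 4 also shows that $\mathcal K$ is the product of the cones $\mathcal K_k=T_{\bar K}(\bar y_k)\cap\{\bar\lambda_k\}^\perp$. By (2.2), the adjoint problem therefore takes the backward form

$$
D^*p_k-\mu_k=\partial_{y_k}J(\bar x)-\sum_{j>k}A_{jk}^*p_j,\qquad p_k\in\mathcal K_k,\quad\mu_k\in\mathcal K_k^\circ,\qquad k=N,\dots,1.
$$

This is the scheme discussed in [14, Sec. 4.5].

**Role of Polyhedricity.** Polyhedricity enters only in the final density argument. The rest of the proof applies to any closed, convex set $K$ in a Hilbert space and any bounded linear $A$ and $B$, provided that $B$ has dense range and $S$ is well defined and Lipschitz continuous. In this generality it gives (3.1) together with

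$$
p\in\mathcal K,\qquad\mu\in\big(R_K(\bar y)\cap\{\bar\lambda\}^\perp\big)^\circ .
$$

This covers the metric projection onto the planar convex set in [16], which is not directionally differentiable. So the argument does not contain an implicit proof of differentiability.

## 4 Conclusion and Outlook

For a Fréchet differentiable cost functional and an admissible set that is polyhedric at the minimizer, strong stationarity follows from the Lipschitz continuity of the time-stepping operator, the density of the controls, and two explicit families of variations. For Lipschitz contact normals, polyhedricity follows from one truncation. The existence of minimizers and the differentiability of $S$, which are separate results of [14], are neither used nor reproved here.

Step 2 approximates arbitrary forces by controls, so the proof does not cover control constraints or boundary controls. It also gives the bound $\|p\|\le L\|\partial_yJ(\bar x)\|$, but $L$ depends on the time discretization, and we make no claim about the limit $\tau\to0$.

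## References

[1] T. Betz. *Optimal control of two variational inequalities arising in solid mechanics*. PhD thesis, TU Dortmund, 2015.

[2] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[3] M. Brokate and C. Christof. Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality. arXiv:2205.01196, 2022.

[4] C. Christof. *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*. PhD thesis, TU Dortmund, 2018.

[5] C. Christof and G. Müller. A note on the equivalence and the boundary behavior of a class of Sobolev capacities. Preprint, Universität Bayreuth, 2017.

[6] F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[7] A. Haraux. How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities. *J. Math. Soc. Japan*, 29:615–631, 1977.

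[8] J. Heinonen, T. Kilpeläinen, and O. Martio. *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press, 1993.

[9] C. Kane, E. A. Repetto, M. Ortiz, and J. E. Marsden. Finite element analysis of nonsmooth contact. *Comput. Methods Appl. Mech. Engrg.*, 180:1–26, 1999.

[10] J. L. Lions and G. Stampacchia. Variational inequalities. *Comm. Pure Appl. Math.*, 20:493–519, 1967.

[11] M. Marcus and V. J. Mizel. Every superposition operator mapping one Sobolev space into another is continuous. *J. Funct. Anal.*, 33:217–229, 1979.

[12] E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[13] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, 22:130–185, 1976.

[14] G. Müller and A. Schiela. On the control of time discretized dynamic contact problems. Preprint, Universität Bayreuth, version of February 27, 2017.

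[15] H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Math. Oper. Res.*, 25:1–22, 2000.

[16] A. Shapiro. Directionally nondifferentiable metric projection. *J. Optim. Theory Appl.*, 81:203–204, 1994.

[17] G. Wachsmuth. Mathematical programs with complementarity constraints in Banach spaces. *J. Optim. Theory Appl.*, 166:480–507, 2015.

[18] G. Wachsmuth. A guided tour of polyhedric sets: basic properties, new results on intersections and applications. *J. Convex Anal.*, 26:153–188, 2019.

[19] G. Wachsmuth. Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. *Calc. Var. Partial Differential Equations*, 59, 2020. arXiv:1909.02934.
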